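# Soft Deadlines in Multi-Path Communication: Only the Linear One Is Tractable

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Zeng, Chen, and Liu approach delay-constrained multi-path routing through two convex programs. The one behind their heuristic values a unit of traffic with delay $d$ at $1-d/D$. We ask which other non-increasing valuations $u(d)$ can be optimized. The setting has one sender, one receiver, convex traffic-dependent link delays, and link capacities or a cost budget. Assuming P ≠ NP, we show that (i) every fixed $u$ that is positive at some $d>0$, other than a ramp $\max\{a-bd,0\}$, admits no approximation scheme, even on three-hop networks; (ii) a fixed convex $u$ of this kind admits a constant ratio if and only if it is within a constant factor of a ramp; and (iii) for sums of $k$ ramps given in the input, the best ratio is exactly $k$. We also treat the average delay, on which their approximation algorithm rests. At a required throughput in capacitated networks, the $q$-th moment of delay admits no approximation scheme for any positive $q\ne1$. For $q<1$ it can be approximated within $|E|^{1-q}$, where $|E|$ is the number of links, and this exponent is optimal.**

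## I. Introduction

Liu *et al.* [1] minimize the cost $\mathcal C(f)$ of a flow $f$ subject to a throughput requirement $R$ and a bound $D$ on the delay of every used path. Finding a feasible flow is NP-hard. Their heuristic nevertheless meets the delay bound exactly by convex programming. Write $x^p$ and $d^p(f)$ for the rate and delay of path $p$. The heuristic in effect solves

$$\min\ \mathcal C(f)\quad\text{s.t.}\quad \mathcal U(f)\triangleq\sum_p x^p\,u(d^p(f))\ \ge\ r \tag{1}$$

for $u(d)=(1-d/D)_+$, where $z_+=\max\{z,0\}$. An optimal solution uses no path slower than $D$, because such a path adds cost and no utility [1, Lem. 3].

This argument works for every non-increasing $u$ that vanishes beyond $D$, and other choices can do much better. On a single link with delay $x$ at rate $x$, every rate up to $D$ is feasible, but the heuristic never sends more than $D/2$. With $u(d)=(1-(d/D)^q)_+$ it would reach $D(q+1)^{-1/q}$, which tends to $D$.

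The approximation algorithm of [1] invites a similar change. It bounds the average delay, drops an $\epsilon$ fraction of the traffic, and obtains delay $D/\epsilon$. Bounding the $q$-th moment instead would give $D/\epsilon^{1/q}$.

We prove that both changes make the underlying program NP-hard. So does every other choice of $u$ that is not a ramp. Such functions $u$ are also the usual model of soft deadlines in real-time systems [2].

**Existing results.** Tab. I lists the closest studies. With constant link delays, Tsaggouris and Zaroliagis [3] give an FPTAS for flows whose value depends on path delay, under regularity assumptions. In that model the guarantee of [1] also holds for several streams with different deadlines [4].

With traffic-dependent delays, the known hardness results concern hard deadlines. Correa *et al.* [5] prove that minimizing the maximum delay is NP-hard. Ben-Ameur *et al.* [6] prove strong NP-hardness for M/M/1 delays and three streams with common endpoints. The ramp objective goes back to flows over time [7]. Total delay is known to become non-convex when users weigh time differently [8], and our first reduction exploits this effect. To our knowledge, no earlier study classifies soft deadlines under traffic-dependent delays.

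TABLE I. RELATED STUDIES.

| | [3] | [5], [6] | Heuristic of [1] | This paper |
|---|---|---|---|---|
| Traffic-dependent delay | ✗ | ✓ | ✓ | ✓ |
| Deadline | soft | hard | ramp | any non-increasing $u$ |
| Outcome | FPTAS | NP-hard | convex program | dichotomy |

**Contributions.** All lower bounds assume P ≠ NP and use the capacitated model of Sec. II.

▷ Every fixed non-increasing $u$ that is positive at some $d>0$ is either a ramp or admits no approximation scheme (Thm. 2). No continuity is assumed.

▷ If such a $u$ is convex, it admits a constant ratio only when it is within a constant factor of a ramp (Thm. 3). This excludes $e^{-d}$, $1/(1+d)$, and even $(1-d/D)_+^{q}$ for every $q>1$.

▷ For a weighted sum of ramps whose deadlines are in the input, it is optimal to run the program of [1] once per ramp. We find the exact ratio for every choice of weights (Thms. 1 and 4).

▷ We prove hardness for moments and percentiles of delay, with a tight exponent for $q<1$. We also show that the bicriteria guarantee of [1] has no analogue for two deadlines (Thm. 5).

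## II. Problem Definition

We use the model of [1] with explicit link capacities. A directed graph $G=(V,E)$ has a sender $s$ and a receiver $t$. A flow $f$ assigns rates $x^p\ge0$ to simple $s$–$t$ paths so that each link load $x_e$ is within capacity. Link delays $d_e(x_e)$ and unit costs $c_e(x_e)$ are non-negative, non-decreasing, differentiable, and convex. We write

$$|f|=\sum_p x^p,\qquad d^p(f)=\sum_{e\in p}d_e(x_e),\qquad \mathcal C(f)=\sum_e x_ec_e(x_e),\qquad \mathcal T_q(f)=\sum_p x^p\,d^p(f)^q .$$

A *profile* is a non-increasing function $u:[0,\infty)\to[0,\infty)$ with $D_u\triangleq\sup\{d:u(d)>0\}\in(0,\infty]$. A *ramp* is a profile $(a-bd)_+$ with $a>0$ and $b\ge0$. A profile $u$ is *ramp-like* if $w\le u\le Kw$ for some ramp $w$ and constant $K$.

The Soft-Deadline problem has the same cost–utility frontier as (1):

$$\mathsf{SD}(u):\qquad \max\ \mathcal U(f)\quad\text{s.t.}\quad \mathcal C(f)\le B .$$

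A *$\rho$-approximation* is a polynomial-time algorithm that lists the paths and rates of a feasible flow whose objective is within a factor $\rho$ of optimal. As in [1], we regard convex programs of polynomial size as solvable and ignore numerical precision.

Our hard instances use only delays of the forms $a+bx$ and $a+b(x-c)_+^2$, with rational coefficients. Their cost budget is inactive.

*Remark.* Thms. 2–4 also hold without capacities, because the budget can replace them. Given capacities $\kappa_e>0$ and any $\epsilon>0$, set

$$B=\sum_e\kappa_e,\qquad c_e(x)=1+\frac{B\,(x-\kappa_e)_+^2}{\epsilon^2\kappa_e^3}.$$

Every flow within capacity meets this budget. Every flow within budget has $x_e\le(1+\epsilon)\kappa_e$. Scaling it down by $1+\epsilon$ restores the capacities and loses at most that factor in utility.

## III. Extending the Existing Convex Program

We first restate the idea of [1, Lem. 3] in our notation.

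**Lemma 1:** $\mathsf{SD}(u)$ is solvable in polynomial time for a ramp $u$. Hence it has a constant-ratio approximation for a ramp-like $u$.

*Proof:* Let $u(d)=(a-bd)_+$. Both $\mathcal C$ and $\mathcal T_1=\sum_e x_ed_e(x_e)$ are convex in the link loads. So we can find an $f$ that maximizes $a|f|-b\mathcal T_1(f)$ within the budget. Take any feasible $g$, and obtain $g'$ by deleting its paths of zero utility. No delay or cost increases, so

$$\mathcal U(g)\le a|g'|-b\mathcal T_1(g')\le a|f|-b\mathcal T_1(f)\le\mathcal U(f).\qquad\blacksquare$$

Now consider a sum of $k$ ramps, with weights $a_j>0$ and deadlines $0<D_1<\dots<D_k$:

$$u(d)=\sum_{j=1}^k a_j\Big(1-\frac d{D_j}\Big)_+,\qquad h_j\triangleq\sum_{i\ge j}a_i,\qquad \rho^*\triangleq\sum_{j=1}^k\frac{a_j}{h_j}\le k. \tag{2}$$

**Theorem 1:** For the profile (2), $\mathsf{SD}(u)$ has a $\rho^*$-approximation.

*Proof:* Let $f_j$ be optimal for the ramp $(1-d/D_j)_+$, with value $W_j$. Since $u(d)\ge h_j(1-d/D_j)_+$, we have $\mathcal U(f_j)\ge h_jW_j$. Every feasible flow has utility at most $\sum_ja_jW_j\le\rho^*\max_jh_jW_j$. Return the best $f_j$. ∎

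This is the familiar analysis of the best single price. Sec. VI shows that no algorithm improves on it.

## IV. A Dichotomy for Soft Deadlines

We use Petrank's gap theorem for bounded 3-dimensional matching [9]. There are constants $\gamma\in(0,1)$ and $b_0$ with the following property. Given $3n$ elements and $m$ triples, where $n\le m\le b_0n$, it is NP-hard to distinguish instances with $n$ disjoint triples from instances with at most $(1-\gamma)n$ disjoint triples.

**Theorem 2:** Let $u$ be a fixed profile that is not a ramp. There is $\rho>1$ such that $\mathsf{SD}(u)$ has no $\rho$-approximation unless P = NP. This holds even if every path has three links and only the links entering $t$ have traffic-dependent delay.

*Proof:* Create a node for each element, a node for each triple, and one *pool* node. Add the following links.

- From $s$ to each element, with capacity 1 and constant delay $\ell_1$.
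- From $s$ to the pool, with capacity $X$ and constant delay $\ell_2$.
- Into each triple from its three elements and from the pool, with capacity $L$ and delay 0.
- From each triple $v$ to $t$, a *server* link of capacity $L$.

The parameters and server delays are chosen below. Let $x_v$ be the load of server $v$, and let $y_v\le3$ be the part that comes from elements.

A triple with $y_v>5/2$ takes more than $1/2$ from each of its elements, so such triples are disjoint. Call a flow *revealing* if it has more than $(1-\gamma)n$ of them. A no-instance has no revealing flow.

For a yes-instance we will exhibit a flow $f^*$ such that

$$\mathcal U(f^*)\ge\mathcal U(f)+cn\quad\text{for every non-revealing } f, \tag{3}$$

where $c>0$ and $L$ depend only on $u$. All utilities are at most $u(0)Lb_0n$. So for $\rho$ close to 1, a $\rho$-approximation returns a revealing flow exactly on yes-instances, which proves the theorem.

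*Case A: there are $\xi_1,\xi_2\in(0,D_u)$ with $u'(\xi_1)<u'(\xi_2)<0$.*

Put $w=-u'(\xi_2)$, and define $\beta_0>0$ by $-u'(\xi_1)=w(1+2\beta_0)$. Fix an integer $L\ge3(2+\beta_0)$. For a small rational $\tau\in(0,1)$, choose rationals $\ell_i>0$ within $\tau^2$ of $\xi_i$, and a rational $\beta\in[\beta_0,\beta_0+\tau]$. Give each server delay $\tau x$, and set $X=Lm-3(1+\beta)n$.

As $\tau\to0$, uniformly for $x\in[0,L]$,

$$u(\ell_1+\tau x)=u(\xi_1)-\tau w(1+2\beta)x+o(\tau),\qquad u(\ell_2+\tau x)=u(\xi_2)-\tau wx+o(\tau).$$

So, up to an error $o(\tau)n$ that is uniform over instances and flows, $\mathcal U(f)$ equals

$$\sum_v\big[u(\xi_1)y_v+u(\xi_2)(x_v-y_v)-\tau w(x_v^2+2\beta x_vy_v)\big].$$

Completing the square rewrites this as

$$A_1\sum_vy_v+A_2\sum_v(x_v-y_v)+\tau w\sum_v\big[L^2-(x_v+\beta y_v-L)^2-\beta^2y_v(3-y_v)\big], \tag{4}$$

where $A_1=u(\xi_1)-2\tau wL(1+\beta)+3\tau w\beta^2$ and $A_2=u(\xi_2)-2\tau wL$. For small $\tau$ we have $A_1\ge\tau w\beta^2/2$ and $A_2\ge0$.

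Let $f^*$ have $y_v=3$ on a perfect matching, $y_v=0$ elsewhere, and $x_v=L-\beta y_v$. It saturates every link leaving $s$, and (4) takes the value $3nA_1+XA_2+\tau wL^2m$.

A non-revealing flow satisfies

$$\Big(3n-\sum_vy_v\Big)+\sum_{v:\,y_v\le5/2}y_v\ \ge\ 3\gamma n.$$

Also $y(3-y)\ge y/2$ for $0\le y\le5/2$. So its value in (4) is lower by at least $3\gamma n\,\tau w\beta_0^2/2$. Fixing $\tau$ small enough gives (3).

For the second case, fix an integer $L\ge4+10/\gamma$ and let $K=10Lb_0/\gamma$. Let $\mathrm{Lip}(u)\in[0,\infty]$ be the Lipschitz constant of $u$.

*Case B: $u$ is differentiable at some $\xi\in(0,D_u)$ with $\mathrm{Lip}(u)>KL^2|u'(\xi)|$.*

By monotonicity, there are rationals $0\le a<b$ with

$$\lambda\triangleq\frac{u(a)-u(b)}{b-a}>KL^2|u'(\xi)|.$$

Divide $[a,b]$ into equal intervals of small length $\tau$, and put $\omega=\lambda\tau$. One of them, say $[\ell_1,\ell_1+\tau]$, has $u(\ell_1)-u(\ell_1+\tau)\ge\omega$. Choose a rational $\ell_2>0$ within $\tau^2$ of $\xi$. For $\tau$ small enough,

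$$u(\ell_2)\ge\omega,\qquad u(\ell_2)-u(\ell_2+L^2\tau)\le\omega/K.$$

Give each server delay $\tau(x-3)_+^2$. Set $X=L(m-n)$ and $U_0=3n\,u(\ell_1)+Xu(\ell_2)$.

Let $f^*$ send the element traffic through a perfect matching and fill the other servers from the pool. Then $\mathcal U(f^*)\ge U_0-X\omega/K\ge U_0-\gamma\omega n/10$.

Now let $f$ be non-revealing. Let $\sigma=3n+X-|f|$ be the unused capacity at $s$. Let $\Phi$ be $\sigma$ plus the element traffic on servers with $x_v>4$. Each unit counted in $\Phi$ loses at least $\omega$, so $\mathcal U(f)\le U_0-\omega\Phi$.

Since $\sum_v(L-x_v)=(L-3)n+\sigma$, the number of servers with $x_v\le4$ is at most

$$n+\frac{n+\sigma}{L-4}\le n+\frac{\gamma(n+\Phi)}{10}.$$

These servers carry at least $3n-\Phi$ units of element traffic. At most $(1-\gamma)n$ of them have $y_v>5/2$. Hence

$$3n-\Phi\le\frac52\Big(n+\frac{\gamma(n+\Phi)}{10}\Big)+\frac{(1-\gamma)n}2 .$$

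This gives $\Phi\ge\gamma n/5$, and (3) follows with $c=\gamma\omega/10$.

*The cases are exhaustive.* The monotone function $u$ is differentiable almost everywhere. It is not constant, since constants are ramps. If Case B fails, then $u$ is Lipschitz and has no zero derivative in $(0,D_u)$. If Case A also fails, then $u'$ takes a single value $-b<0$ there. By absolute continuity, $u(d)=u(0)-bd$ on $[0,D_u)$. Thus $D_u$ is finite, continuity gives $u(D_u)=0$, and $u$ is a ramp. ∎

## V. Constant Ratios for Convex Soft Deadlines

For convex profiles, Lem. 1 turns out to be the only source of constant ratios. We need two lemmas. In this section $u'$ denotes the right derivative.

**Lemma 2:** If a convex profile $u$ is not ramp-like, then $u(\alpha)+\alpha|u'(\alpha)|\to0$ as $\alpha\uparrow D_u$.

**Lemma 3:** For every $\rho\ge1$ there is $\Delta$ such that, unless P = NP, maximum independent set has no $\rho$-approximation on graphs with degrees at most $\Delta$ and girth greater than $2\Delta$.

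Both are proved in the Appendix.

**Theorem 3:** Let $u$ be a fixed convex profile and assume P ≠ NP. Then $\mathsf{SD}(u)$ has a constant-ratio approximation if and only if $u$ is ramp-like.

We represent each vertex of a graph by its own traffic, and adjacent vertices share links. The difficulty is that all traffic has the same sender and receiver, so it can change routes at any shared link. We arrange that every change leads either to a much thinner route or to a long stay on a slower one.

*Proof:* Lem. 1 gives one direction. Suppose that $u$ is not ramp-like and that $\mathsf{SD}(u)$ has a $\rho$-approximation. Take $\Delta$ from Lem. 3 for the ratio $8\rho$. Let $H$ be a graph as in that lemma, with $n$ vertices and independence number $\iota\ge n/(\Delta+1)$.

Properly color the edges of $H$ with colors $1,\dots,2\Delta$. Greedily give each vertex a *class* in $\{1,\dots,k\}$ so that distinct vertices within distance $4\Delta$ have distinct classes. Here $k$ depends only on $\Delta$.

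*Parameters.* Fix a rational $\delta$ with $0<\delta\le1/(40\rho(\Delta+1))$, and let $K=3+\Delta/\delta^2$. For rationals $0<\alpha_1<\dots<\alpha_k<D_u$, put

$$u_j=u(\alpha_j),\qquad m_j=\max\{1,\lceil2K\alpha_j|u'(\alpha_j)|/u_j\rceil\}.$$

Convexity gives

$$u\big(\alpha_j(1+K/m_j)\big)\ge u_j/2. \tag{5}$$

Since $m_ju_j\le u_j+2K\alpha_j|u'(\alpha_j)|$, Lem. 2 lets us choose the $\alpha_j$ in turn so that $m_ju_j\le\delta u_{j-1}/2$ for $j\ge2$.

Let $N_0=1$ and $N_j=m_jN_{j-1}$. Choose rationals $\kappa_j$ with $1\le N_j\kappa_ju_j\le2$. Then for $j\ge2$,

$$u_j\le\delta u_{j-1}/2,\qquad\kappa_{j-1}\le\delta\kappa_j. \tag{6}$$

Finally, let $Z\ge2N_k/\delta$ be a multiple of $N_k^2$. None of these constants depends on $H$.

*Network.* There are stages $z=1,\dots,Z$. Each stage has one link, called a *gate*, for every edge of $H$. If the higher class of the edge's two endpoints is $j$, the gate has delay

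$$\frac{\alpha_jN_{j-1}}Z\Big(\frac x{\delta\kappa_j}-1\Big)_+^2 .$$

In stage $z$, each vertex $v$ has a *route* from a node $\mathrm{in}(v,z)$ to a node $\mathrm{out}(v,z)$. The route visits the gates of the edges at $v$ in increasing color order, joined by private zero-delay links. All these links have capacity $\kappa_k$.

Stages are joined by *hops*. For $v$ of class $j$ and $1-N_j\le z\le Z$, add a link from $\mathrm{out}(v,z)$ to $\mathrm{in}(v,z+N_j)$. Here $\mathrm{out}(v,z)=s$ for $z\le0$, and $\mathrm{in}(v,z)=t$ for $z>Z$. This hop has class $j$, *length* $N_j$, capacity $\kappa_j$, and constant delay

$$\alpha_jN_j/Z+\alpha_jN_{j-1}/Z. \tag{7}$$

The hop lengths on any $s$–$t$ path sum to more than $Z$.

Consider a path that enters a stage at $\mathrm{in}(v,z)$. It meets gates of strictly increasing colors, so its changes of route trace a trail of at most $2\Delta$ edges in $H$. By the girth bound, a nonempty such trail does not return to $v$. Hence the path either goes *straight*, through all the gates of $v$, or leaves at another vertex within distance $2\Delta$. The vertices within distance $2\Delta$ of $v$ have pairwise distinct classes.

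*From an independent set to a flow.* Take a maximum independent set. For each member $v$, of class $j$, send rate $\kappa_j$ on each of the $N_j$ paths that use only the hops and routes of $v$.

Each gate carries at most one of these paths. By (6), a gate that $v$ shares with a higher class has delay 0. Its other gates have delay at most $\alpha_jN_{j-1}/(\delta^2Z)$. Each path visits $Z/N_j$ stages and has $Z/N_j+1$ hops. Its delay is therefore at most

$$\alpha_j\Big(1+\frac{N_j}Z\Big)\Big(1+\frac1{m_j}\Big)+\frac{\alpha_j\Delta}{\delta^2m_j}\le\alpha_j\Big(1+\frac K{m_j}\Big).$$

By (5), $v$ contributes utility at least $N_j\kappa_ju_j/2\ge1/2$. So the optimum is at least $\iota/2$.

*From a flow to an independent set.* Let $f$ be any flow. Call a vertex of class $j$ *active* in stage $z$ if rate at least $2\delta\kappa_j$ goes straight through it there. Let $I_z$ consist of the active vertices that have no active neighbor of higher class. Each $I_z$ is independent. We claim that

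$$\mathcal U(f)\le2\max_z|I_z|+10\delta n. \tag{8}$$

Let $e$ be a hop of class $j$ on a path $p$. Call $e$ *penalized on $p$* if one of the following holds.

- The next hop of $p$ has class $j'>j$.
- Immediately after $e$, the path goes straight through a vertex that has an active neighbor of class $j'>j$ in that stage.

In either case $p$ incurs a delay of at least $\alpha_{j'}N_{j'-1}/Z\ge\alpha_{j+1}N_j/Z$. In the first case this is the second term of (7) for the next hop. In the second it is the delay of the shared gate. No delay is charged to two hops.

Set $r_{p,e}=\alpha_{j+1}$ if $e$ is penalized on $p$. Otherwise set $r_{p,e}=\alpha_j$ and charge the first term of (7). Writing $N(e)$ for hop length, we get $d^p(f)\ge\sum_eN(e)r_{p,e}/Z$, where the sum is over the hops of $p$. The lengths sum to at least $Z$, so monotonicity and Jensen's inequality give

$$u(d^p(f))\le u\Big(\frac{\sum_eN(e)r_{p,e}}{\sum_eN(e)}\Big)\le\frac1Z\sum_eN(e)\,u(r_{p,e}).$$

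Summing over paths yields

$$\mathcal U(f)\le\frac1Z\sum_{\text{hops }e}\mathrm{val}(e),\qquad \mathrm{val}(e)\triangleq N(e)\sum_{p\ni e}x^pu(r_{p,e}).$$

Every hop, of any class $j$, has $\mathrm{val}(e)\le N_j\kappa_ju_j\le2$. Suppose that $e$ enters $\mathrm{in}(v,z)$ with $1\le z\le Z$ and $v\notin I_z$. Its traffic has three parts.

- Penalized traffic contributes at most $N_j\kappa_ju_{j+1}\le\delta$. There is none if $j=k$.
- Traffic whose next hop has a lower class has rate at most $\sum_{i<j}\kappa_i\le2\delta\kappa_j$, since at most one hop of each class is available. It contributes at most $4\delta$.
- The rest goes straight and is not penalized. If there is any, then $v$ has no active neighbor of higher class, so $v$ is inactive. This part has rate below $2\delta\kappa_j$ and contributes at most $4\delta$.

So $\mathrm{val}(e)\le9\delta$ for these hops. At most $N_kn$ hops enter $t$, and they add at most $2N_kn/Z\le\delta n$ to the bound. This proves (8).

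For the flow returned by the $\rho$-approximation, (8) gives

$$2\max_z|I_z|\ge\frac{\iota}{2\rho}-10\delta(\Delta+1)\iota\ge\frac{\iota}{4\rho}.$$

The sets $I_z$ can be computed from the flow. We thus have an $8\rho$-approximation for independent set, contradicting Lem. 3. ∎

## VI. Tight Approximation Ratios

The next network has a zero-delay express lane. In a no-instance, a slight excess of traffic closes the entire lane. Each cell is the two-commodity gadget of Even, Itai, and Shamir [10]. We connect many cells in series for the slow traffic and in parallel for the fast traffic.

**Lemma 4:** Take a 3-CNF formula with $m$ clauses, an integer $J\ge1$, and rationals $\Lambda>0$ and $0<S\le F$. Put

$$\eta=S/J,\qquad Q=6mJ\big(1+(F-S)^2/\eta^2\big).$$

In time polynomial in $J$ and the input length, one can build a network with $O(mJ)$ links such that:

(a) If the formula is satisfiable, some flow of throughput $F$ sends rate $S$ with delay 0 and the rest with delay at most $Q\Lambda$.

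(b) If it is not, then under any flow of throughput at least $S+12m\eta$, every path has delay at least $\Lambda$.

*Proof:* We may assume that every variable occurs. There are $J$ cells. Each cell has a gate link for every literal occurrence, with capacity $F$ and delay $\Lambda(x/\eta-1)_+^2$. The gates lie on two lanes.

The *slow lane* visits the variables in turn. For each variable it has two parallel branches, one through the gates of the positive occurrences and one through those of the negative occurrences. A branch with $g$ gates alternates them with $g+1$ *slow links*, each of delay $\Lambda$ and capacity $F$.

The *fast lane* visits the clauses in turn. For each clause it has three parallel branches, each consisting of a *fast link*, the gate of one occurrence, and another fast link. It also has one initial and one final fast link. These $6m+2$ fast links have delay 0 and capacity $\eta$.

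Connect the $J$ slow lanes in series from $s$ to $t$. Connect the $J$ fast lanes in parallel from $s$ to $t$.

For (a), send rate $\eta$ along each fast lane through true literals. Send rate $F-S$ along the slow lanes through false literals. In each cell the latter path meets at most $6m$ slow links and $3m$ gates, which gives the bound $Q\Lambda$.

For (b), suppose that some path has delay below $\Lambda$. It uses no slow link, so it follows the fast lane of one cell. It meets one gate per clause, each with load below $2\eta$. The formula is unsatisfiable, so two of these gates belong to complementary literals.

Delete these two gates and all fast links of this cell. Also delete the final fast link of each earlier cell and the initial fast link of each later cell. This separates $s$ from $t$. The throughput is therefore less than

$$4\eta+(6m+2)\eta+(J-1)\eta\le S+12m\eta.\qquad\blacksquare$$

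**Theorem 4:** Fix $k\ge2$ and positive rational weights $a_1,\dots,a_k$ in (2), and let the deadlines be part of the input. Unless P = NP, there is no $\rho$-approximation for any $\rho<\rho^*$.

*Proof:* Fix a small rational $\delta>0$. Put $S_0=0$ and $S_j=1/h_j$. Connect in series a zero-delay link of capacity $S_k$ and networks $\Gamma_1,\dots,\Gamma_{k-1}$ from Lem. 4, all built from the same formula. For $\Gamma_j$ use

$$J=\lceil12m/\delta\rceil,\qquad S=S_j,\qquad F=S_k,\qquad\Lambda=D_j.$$

Let $Q$ be the largest of their parameters $Q$, which do not depend on $\Lambda$. Set $D_j=(2Q/\delta)^j$.

Suppose that the formula is satisfiable. Send rate $S_k$, divided into layers of rates $S_j-S_{j-1}$. In $\Gamma_i$, give the zero-delay paths to layers $1,\dots,i$. Layer $j$ then has delay at most $Q\sum_{i<j}D_i\le\delta D_j$. The utility is at least

$$(1-\delta)\sum_{j=1}^kh_j(S_j-S_{j-1})=(1-\delta)\Big(1+\sum_{j=2}^k\frac{a_{j-1}}{h_{j-1}}\Big)=(1-\delta)\rho^*.$$

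Suppose that it is unsatisfiable. For any flow $f$, let $j$ be the least index with $|f|\le(1+\delta)S_j$. If $j>1$, Lem. 4(b) applied to $\Gamma_{j-1}$ shows that every path has delay at least $D_{j-1}$. So each unit of traffic is worth at most $h_j$, and this also holds for $j=1$. Hence $\mathcal U(f)\le1+\delta$.

For small $\delta$, a $\rho$-approximation distinguishes the two cases. ∎

With rapidly decreasing weights, $\rho^*$ tends to $k$. So $k$ is the best possible ratio for sums of $k$ ramps.

We finally turn to replacements for the average delay in the approximation algorithm of [1].

**Theorem 5:** The following hold for capacitated networks. In (a) and (b), $q$ is fixed and the task is to minimize $\mathcal T_q(f)$ subject to $|f|=R$ and $\mathcal C(f)\le B$.

(a) For $q>0$ with $q\ne1$, there is $\rho>1$ such that no $\rho$-approximation exists unless P = NP.

(b) For $0<q<1$ there is an $|E|^{1-q}$-approximation. Unless P = NP, there is no $|E|^{1-q-\delta}$-approximation for any fixed $\delta>0$.

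(c) Fix $\epsilon\in(0,1)$. It is NP-hard to distinguish networks that can carry rate $R$ with at least $(1-\epsilon)R$ at delay 0 from networks in which every flow of rate $R$ has delay at least 1 on all paths.

(d) Fix rationals $\theta\in(0,1]$ and $\beta\ge1$. Consider two $s$–$t$ streams with rates $R_1,R_2$ and deadlines $D_1,D_2$. It is NP-hard to distinguish feasible instances from instances in which no flow delivers rate $\theta R_i$ within delay $\beta D_i$ for both $i$.

*Proof:* (a) Apply Case A of Thm. 2 to $u(d)=(1-d^q)_+$, with $R=3n+X$. For small $\tau$ all path delays are below 1. So $\mathcal T_q(f)=R-\mathcal U(f)$ whenever $|f|=R$. Since $|f^*|=R=O(n)$, the claim follows from (3).

(b) Minimize $\Psi(f)=\sum_ex_e^{1/q}d_e(x_e)$ under the two constraints. Each term is a product of non-negative, non-decreasing convex functions, so this is a convex program. Every flow satisfies

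$$\Psi(f)^q\ \le\ \mathcal T_q(f)\ \le\ \sum_ex_e\,d_e(x_e)^q\ \le\ |E|^{1-q}\,\Psi(f)^q .$$

The first step is the reverse Minkowski inequality for the functions $p\mapsto d_e(x_e)\mathbf 1[e\in p]$ under the weights $x^p$. The second is subadditivity of $z^q$, and the third is its concavity. This gives the ratio $|E|^{1-q}$.

For the lower bound, apply Lem. 4 with $\Lambda=1$, $S=J$, and $R=F=J+12m$. A satisfiable formula gives a flow with $\mathcal T_q\le12mQ^q=O(m^4J^q)$. An unsatisfiable one forces $\mathcal T_q\ge J$. Take $J=m^{\lceil6/\delta\rceil}$. Since $|E|=O(mJ)$, the gap exceeds $|E|^{1-q-\delta}$ for large $m$.

(c) Use the network of (b) with $J=\lceil12m/\epsilon\rceil$.

(d) Apply Lem. 4 with $J=S=R_1=D_1=1$, $\Lambda=2\beta$, $R_2=(1+12m)/\theta$, $F=R_1+R_2$, and $D_2=Q\Lambda$. A satisfiable formula makes the instance feasible. Otherwise, delivering $\theta R_2$ forces delay at least $2\beta D_1$ on every path. ∎

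## VII. Conclusion and Future Work

Both algorithms of [1] depend on delay entering their programs linearly, and we have shown that this is necessary unless P = NP. Ramps are the only profiles with an approximation scheme, and the mean is the only positive moment with one. Among convex profiles, the program of [1] already gives a constant ratio whenever one exists. For sums of ramps with deadlines in the input, it gives the best possible ratio.

Two questions are not settled here. We have not determined which non-convex profiles admit a constant ratio, for example $(1-d/D)_+^{1/2}$. Our reductions also use linear and piecewise quadratic delays, so they do not cover networks consisting only of M/M/1 links.

## Appendix

**Proof of Lem. 2.** Suppose that $D_u=\infty$. Then $u(\alpha)\to0$, since otherwise $u$ is within a constant factor of a constant. Convexity gives $\alpha|u'(\alpha)|\le2u(\alpha/2)\to0$.

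Suppose that $D_u<\infty$. A convex function is continuous on $(0,\infty)$, so $u(D_u)=0$. Convexity then gives $u(d)\le u(0)(1-d/D_u)_+$. If $|u'|\ge b>0$ throughout $(0,D_u)$, then also $u(d)\ge b(D_u-d)_+$, and $u$ is ramp-like. So the non-increasing function $|u'|$ tends to 0 as $\alpha\uparrow D_u$, as does $u$. ∎

**Proof of Lem. 3.** We use a standard product with a sparse graph, in the spirit of [11]. By Alon *et al.* [12], there is $\Delta_0$ such that independent set is NP-hard to approximate within $2\rho$ on graphs with degrees at most $\Delta_0$.

Let $H_0$ be such a graph, with $n$ vertices and independence number $\iota$. Greedily find a vertex coloring $\chi$ with $k_0=\Delta_0^2+1$ colors in which distinct vertices within distance 2 differ. In particular $n\le k_0\iota$. Put $\theta=1/(4\rho k_0^2)$.

For each prime $p\equiv1\pmod4$, there are $(p+1)$-regular graphs of arbitrarily large girth in which all eigenvalues but the largest have absolute value at most $2\sqrt p$ [13]. Take $p$ large and $\Delta=p+1$. By the expander mixing lemma, we obtain a fixed $\Delta$-regular graph $W$ with the following properties:

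- It has $|W|\ge k_0$ vertices and girth greater than $2\Delta$.
- Any two sets of at least $\theta|W|$ vertices are joined by an edge.

Choose disjoint vertex sets $W_1,\dots,W_{k_0}$, each of size $N=\lfloor|W|/k_0\rfloor\ge|W|/(2k_0)$.

Let $H$ have vertices $(v,a)$ with $v\in H_0$ and $a\in W_{\chi(v)}$. Join $(v,a)$ to $(v',a')$ when $vv'$ is an edge of $H_0$ and $aa'$ is an edge of $W$. The neighbors of $v$ have distinct colors, so the projection from $H$ to $W$ is injective on every neighborhood. Thus $H$ has degrees at most $\Delta$. Its cycles project to closed non-backtracking walks in $W$, so its girth exceeds $2\Delta$.

The graph $H$ has an independent set of size $N\iota$. Suppose we are given an independent set $I'$ of $H$ with $|I'|\ge N\iota/\rho$. Let $I$ consist of the vertices of $H_0$ with at least $\theta|W|$ copies in $I'$. By the choice of $W$, the set $I$ is independent. Moreover,

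$$N\iota/\rho\le N|I|+\theta|W|n\le N|I|+2\theta k_0^2N\iota .$$

Hence $|I|\ge\iota/(2\rho)$. A $\rho$-approximation on $H$ would therefore give a $2\rho$-approximation on $H_0$. ∎
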